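\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

\title{Optimal Trade-offs for Compact Conformal Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal prediction set made of routes or itineraries can be summarized by a small vertex set that induces most of the weight of a hypergraph. Gollapudi, Kollias, Munagala and Vijayaraghavan compute nested summaries of this kind that exceed the allowed uncovered weight by a factor of at most $1+\kappa$ and the optimal size by a factor of at most $1+1/\kappa$. We improve the size factor for every hyperedge size $d$, keeping nestedness and polynomial running time. For $\kappa\le1$ we obtain
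\[
O\Bigl(\kappa^{-1+1/d}\min\Bigl\{1,\frac{\ln(\mathrm e+d/L)}{L}\Bigr\}\Bigr),\qquad L=\ln(\mathrm e/\kappa),
\]
with an absolute constant. For fixed $\kappa$ and large $d$ we obtain $1+1/\kappa-\Omega_\kappa(\ln\ln d/\ln d)$, which gives a strictly better bound on every hypergraph. Under the Small Set Expansion Hypothesis both results are tight: the first up to an absolute constant, and the second up to the constant in the subtracted term. The algorithms round a semidefinite program, and the hardness comes from a direct reduction analyzed by a martingale argument.
\end{abstract}

\section{Introduction}

Conformal prediction~\cite{VGS} uses held-out data to surround the output of a model with a set that contains the true outcome with a prescribed probability $\phi$. The only assumption is exchangeability. The guarantee says nothing about the size of the set, and for combinatorial outcomes making the set small is a hard optimization problem.

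Take a trip planner whose users each follow an itinerary of five activities. The plausible itineraries are too many to display, so the planner shows a list of activities, and succeeds if the whole itinerary lies in the list. Activities are then the vertices of a hypergraph and itineraries are its weighted hyperedges. Navigation is similar, with road segments and routes. Calibration moves along a family of lists until coverage reaches $\phi$, so the lists should be nested.

\subsection{Trade-offs in Conformal Compression}

Gollapudi, Kollias, Munagala and Vijayaraghavan~\cite{GKMV} formalized this as the \emph{conformal subgraph problem}. Their main result (Theorems 1 and 2 there) is a nested family with the following property. If some $r$ vertices leave an $\epsilon$ fraction of the weight uncovered, then a member with at most $(1+1/\kappa)r$ vertices leaves at most a $(1+\kappa)\epsilon$ fraction uncovered. We determine how far the factor $1+1/\kappa$ can be lowered.

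The answer depends on the \emph{rank} $d\ge 2$, an upper bound on the size of a hyperedge. The rank may grow with the input. For $0<\kappa\le1$ put
\begin{equation}\label{eq:psi}
\Psi_d(\kappa)=\kappa^{-1+1/d}\min\{1,D/L\},\qquad L=\ln(\mathrm e/\kappa),\qquad D=\ln(\mathrm e+d/L).
\end{equation}
We prove four results. All the algorithms produce nested families and keep the factor $1+\kappa$ on uncovered weight.

\textbf{1. An Explicit Bound (Section~\ref{sec:peel}).} A deterministic refinement of the family of~\cite{GKMV} has size factor $\frac{1+\kappa}{d}\bigl(\frac{d-1}{\kappa}\bigr)^{1-1/d}$ for $\kappa\le d-1$, at the cost of $d$ additional vertices, and always meets the old bound as well. For $d=5$ and $\kappa=1$ the factor falls from $2$ to below $1.22$. For $d=2$ and $\kappa=0.01$ it falls from $101$ to $5.05$.

\textbf{2. The Optimal Order of the Factor (Section~\ref{sec:sdp}).} A randomized algorithm achieves $O(\Psi_d(\kappa))$ with one family that serves all $\kappa\le1$. For graphs this is $O(\kappa^{-1/2}/\ln(\mathrm e/\kappa))$. It is $o(1/\kappa)$ whenever $\ln(1/\kappa)/\ln d\to\infty$.

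\textbf{3. A Gain at Every Rank (Section~\ref{sec:split}).} For fixed $\kappa$ and large $d$, a second rounding achieves $1+1/\kappa-\Omega_\kappa(\ln\ln d/\ln d)$. This applies to arbitrary hypergraphs, since the number of vertices bounds the rank.

\textbf{4. Matching Hardness (Section~\ref{sec:hard}).} Under the Small Set Expansion Hypothesis, the orders $\Psi_d(\kappa)$ and $\ln\ln d/\ln d$ are optimal, even without nestedness. In particular no constant below $1+1/\kappa$ works for all ranks, so the dependence on $d$ cannot be removed.

\subsection{Related Work}

\paragraph{Efficiency in Conformal Prediction.} The closest work is~\cite{GKMV}, whose model we adopt. We know of no later improvement of its guarantee. Its family comes from parametric minimum cuts~\cite{GGT,CQT}. Hayrapetyan, Kempe, P\'al and Svitkina~\cite{HKPS} had obtained the same trade-off, by the same method, for unbalanced graph cuts. We also use greedy peeling~\cite{AITT,Cha} and the doubling technique of incremental approximation~\cite{LNRW}.

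\paragraph{Densest Subhypergraph Problems.} Ghoshal and Lee~\cite{GL} maximize the weight induced by a $\mu$ fraction of the $n$ vertices. They obtain ratio $\Omega(\mu^{d-1}\log(1/\mu))$ in time $n^{\mathrm{poly}(1/\mu)}$, and for $\mu<2^{-d}$ they prove small-set-expansion hardness within a factor $O(d^3)$ of this. For constant $d$, their gap and a subsampling argument already give the order of our Theorem~\ref{thm:hard}(a). Our upper and lower bounds agree uniformly in $d$, and our algorithms treat all sizes together in polynomial time. Manurangsi~\cite{Man} proves a gap for hypergraph bisection that corresponds to the point $\kappa=1$ with unbounded rank.

\paragraph{Gaussian Rounding and Expansion.} Gaussian thresholds matched to the marginals of a relaxation appear in~\cite{RT}, and adding a small Gaussian to the marginals is an idea from~\cite{CMM}. A logarithmic dependence on degree or rank is known for vertex and hypergraph expansion~\cite{LRV,LM}. Our reduction takes tuples of vertices from Raghavendra and Steurer~\cite{RS}, and resampled coordinates from Raghavendra, Steurer and Tulsiani~\cite{RST}. In place of long codes and influence decoding, its analysis adapts Eldan's martingale proof of Borell's inequality~\cite{Eld}; see also the inductive proof in~\cite{DMN}.

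\section{Modeling Conformal Compression}\label{sec:model}

Outcomes are subsets of a finite set $V$. We represent a nested family by an \emph{ordering} of $V$, whose prefixes are the candidate prediction sets. The score of an outcome is the length of the shortest prefix containing it. Given $m$ calibration outcomes that were not used to build the ordering, let $\hat K$ be the prefix whose length is the $\lceil\phi(m+1)\rceil$-th smallest score, or $V$ if this index exceeds $m$. The calibration and test scores are exchangeable, so the test outcome lies inside $\hat K$ with probability at least $\phi$~\cite{VGS}.

Thus every ordering is valid, and the task is to make $\hat K$ small. The variable-context and risk-controlling procedures of~\cite{GKMV} likewise take a nested family as input, so our orderings can be used there too.

\section{The Conformal Subgraph Problem}\label{sec:problem}

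\paragraph{Problem Statement.} Let $H=(V,\mathcal E)$ have $n$ vertices and nonempty hyperedges of size at most $d$, with positive weights $w_e$ summing to $W$. The \emph{loss} of $K\subseteq V$ is
\[
\ell(K)=\sum_{e\not\subseteq K}w_e .
\]
This function is nonincreasing and submodular. Given $\epsilon$, let $r$ be the least size of a set with loss at most $\epsilon W$. As in~\cite{GKMV}, $K$ is an \emph{$(\alpha,\beta)$-bicriteria approximation} if $\ell(K)\le\alpha\epsilon W$ and $|K|\le\beta r$.

\begin{definition}[Good ordering]
An ordering of $V$ is \emph{$(\alpha,\beta)$-good} if for every $O\subseteq V$ some prefix $K$ has $\ell(K)\le\alpha\,\ell(O)$ and $|K|\le\beta|O|$.
\end{definition}

\noindent\textbf{Monotonicity.} Given a good ordering, let $K_\tau$ be its shortest prefix with loss at most $\alpha(1-\tau)W$. These sets grow with $\tau$, and $K_\tau$ is an $(\alpha,\beta)$-bicriteria approximation for $\epsilon=1-\tau$. In these terms, \cite{GKMV} computes a $(1+\kappa,1+1/\kappa)$-good ordering. The sets it outputs are minimizers of $|K|+\lambda\ell(K)$, and such sets cannot do better even at rank two.

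\begin{example}
On a long cycle with unit weights, the only minimizers are $\emptyset$ and $V$. Let $O$ be an arc containing just over a $\kappa/(1+\kappa)$ fraction of the edges. Then $\ell(\emptyset)>(1+\kappa)\ell(O)$, while $|V|/|O|$ is arbitrarily close to $1+1/\kappa$.
\end{example}

\section{Algorithms for Conformal Subgraphs}

We write $\varphi$, $\Phi$ and $\tail=1-\Phi$ for the standard normal density, distribution function and tail. As is customary, semidefinite programs are treated as solved exactly and Gaussians as sampled exactly.

\subsection{Parametric Min-cuts and Peeling}\label{sec:peel}

We start from the chain used in~\cite{GKMV}. Its members are the smallest and largest minimizers at the breakpoints of a parametric minimum cut problem.

\begin{lemma}[Parametric chain~\cite{GGT,CQT}]\label{lem:chain}
In polynomial time one can find sets $\emptyset=S_0\subset\dots\subset S_k$ with $\ell(S_k)=0$, and numbers $\lambda_i>0$, such that both $S_{i-1}$ and $S_i$ minimize $|K|+\lambda_i\ell(K)$ over $K\subseteq V$.
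\end{lemma}

Call $B=S_i\setminus S_{i-1}$ a \emph{block}. Its hyperedges are the sets $e\cap B$ with $e\subseteq S_i$ and $e\not\subseteq S_{i-1}$. Their total weight is $|B|/\lambda_i$, which we rescale to one. For $A\subseteq B$ let $g(A)$ be the rescaled weight inside $A$, and let $\mu(A)=|A|/|B|$. Comparing $S_{i-1}\cup A$ with the minimizer $S_{i-1}$ gives
\begin{equation}\label{eq:balanced}
g(A)\le\mu(A)\qquad(A\subseteq B).
\end{equation}

\paragraph{Algorithm.} List the blocks in order, followed by $V\setminus S_k$. Within a block, repeatedly delete a vertex of least weighted degree together with its hyperedges, and list the vertices in reverse order of deletion. Define
\[
\beta_d(\kappa)=\max_{0\le p\le1}\frac{(1+\kappa)p}{\kappa+p^d}
=\begin{cases}\frac{1+\kappa}{d}\bigl(\frac{d-1}{\kappa}\bigr)^{1-1/d}&\kappa\le d-1,\\ 1&\kappa\ge d-1.\end{cases}
\]

\begin{theorem}[Proved in Appendix~\ref{app:peel}]\label{thm:peel}
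For every $\kappa>0$ and $O\subseteq V$, some prefix $K$ of this ordering satisfies
\[
\ell(K)\le(1+\kappa)\ell(O)\qquad\text{and}\qquad |K|\le\min\bigl\{\beta_d(\kappa)|O|+d,\ (1+1/\kappa)|O|\bigr\}.
\]
\end{theorem}

\subsection{SDP Rounding Algorithm}\label{sec:sdp}

To go further we record correlations between vertices. For an integer $r\ge1$, consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_e w_ez_e\\
\text{subject to}\quad&X\succeq xx^{\top},\qquad \textstyle\sum_v x_v=r,\\
&X_{vv}=x_v,\qquad X_{uv}\ge0,\qquad \textstyle\sum_{u'} X_{u'v}=rx_v&&\forall u,v\in V,\\
&0\le z_e\le X_{uv}&&\forall e,\ \forall u,v\in e\text{ (including $u=v$)}.
\end{aligned}
\end{equation}
The constraints force $x_v,z_e\in[0,1]$. Each set $O$ of size $r$ gives a solution of value $W-\ell(O)$.

\paragraph{Algorithm.} Let $C_1$ be a large absolute constant. One \emph{trial} with parameters $(r,\kappa)$ runs as follows.
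\begin{enumerate}
\item Solve~\eqref{eq:sdp}, sample $Y\sim N(0,X)$, and set $b=C_1\Psi_d(\kappa)$.
\item Discard every vertex with $x_v<\kappa/8$. Among the rest, keep every vertex with $bx_v>1/10$.
\item Keep each undecided vertex $v$ if and only if $Y_v/\sqrt{x_v}\ge t_v$, where $\tail(t_v)=bx_v$.
\end{enumerate}
Run $O(n/\kappa)$ trials for every $r\le n$ and every power of two $\kappa\in[n^{-3}/2,1]$. Pool the resulting sets with $\emptyset$ and $V$. For $0\le j\le\lceil\log_2n\rceil$, let $P_j$ have the least loss among pooled sets of size at most $2^j$. List $P_0,P_1,\dots$, skipping repeated vertices, and then any remaining vertices.

\begin{theorem}[Proved in Appendix~\ref{app:sdp}]\label{thm:sdp}
There is an absolute constant $C$ such that, with probability at least $1-2^{-n}$, this polynomial-time algorithm returns an ordering that is $(1+\kappa,\ C\,\Psi_d(\kappa))$-good for all $\kappa\in(0,1]$ simultaneously.
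\end{theorem}

The main step is a Gaussian orthant estimate. It shows that a trial keeps each hyperedge with $z_e\ge\kappa/8$ with probability at least $z_e$, however unequal the values $x_v$ on that hyperedge are.

\subsection{Splitting Blocks at Large Rank}\label{sec:split}

The constant $C$ makes Theorem~\ref{thm:sdp} uninformative when $\kappa$ is fixed and $d$ is large. Here we use the fact that the factor $1+1/\kappa$ is nearly attained only if some block has a sizeable subset that almost meets~\eqref{eq:balanced} with equality. Put $\omega=(\ln d)^{-1/2}$, and call $T\subseteq B$ a \emph{split} if $g(T)\ge\omega$ and $\mu(T)\le1-\omega$.

\begin{lemma}[Splitting, proved in Appendix~\ref{app:split}]\label{lem:split}
Fix $\zeta\in(0,1/2]$, let $d$ be large in terms of $\zeta$, and put $\delta=\zeta^2\ln\ln d/(25600\ln d)$. Suppose that a block has a subset $A$ with $\zeta\le\mu(A)\le1-\zeta$ and $g(A)\ge\mu(A)-\delta$. Then a polynomial-time procedure, given $|A|$, finds a split with probability at least $\omega$.
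\end{lemma}

\paragraph{Algorithm.} Set $\zeta=\min\{\kappa,1\}/(2+2\kappa)$. In each block, run this procedure $O(n/\omega)$ times for every possible value of $|A|$. List the blocks in order, followed by $V\setminus S_k$. If a split of a block was found, list it first within that block.

\begin{theorem}[Proved in Appendix~\ref{app:split}]\label{thm:split}
For every $\kappa>0$ there are $c_\kappa>0$ and $d_\kappa$ such that, for $d\ge d_\kappa$, this ordering is
\[
\Bigl(1+\kappa,\ \ 1+\frac1\kappa-c_\kappa\frac{\ln\ln d}{\ln d}\Bigr)\text{-good}
\]
with probability at least $1-2^{-n}$. For an arbitrary hypergraph one may take $d=\max\{n,d_\kappa\}$.
\end{theorem}

\subsection{Optimality of the Trade-offs}\label{sec:hard}

The Small Set Expansion Hypothesis (SSEH) of~\cite{RS} is stated in Appendix~\ref{app:hard}.

\begin{theorem}[Proved in Appendix~\ref{app:hard}]\label{thm:hard}
Assume SSEH. Computing a $(1+\kappa,\beta)$-bicriteria approximation in hypergraphs of rank $d$ is NP-hard in each of the following cases.
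\begin{enumerate}
\item[(a)] $d\ge2$, $0<\kappa\le\kappa_0$ and $\beta=c\,\Psi_d(\kappa)$, where $c,\kappa_0>0$ are absolute constants.
\item[(b)] $\kappa>0$, $d$ is large in terms of $\kappa$, and $\beta=1+1/\kappa-C_\kappa\ln\ln d/\ln d$, where $C_\kappa$ depends only on $\kappa$.
\end{enumerate}
In both cases $\epsilon$ may be any sufficiently small positive rational constant.
\end{theorem}

For $\kappa_0<\kappa\le1$ we have $\Psi_d(\kappa)=\Theta(1)$. So under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time size factor is $\Theta(\Psi_d(\kappa))$ for all $d\ge2$ and $\kappa\le1$. For fixed $\kappa$ and large $d$, it is $1+1/\kappa-\Theta_\kappa(\ln\ln d/\ln d)$.

\subsection{Compression in Fixed Context}

The new factors carry over to the calibrated set. Suppose that we observe $2m$ outcomes. We order $V$ using the hypergraph formed by the first $m$, and calibrate on the other $m$ as in Section~\ref{sec:model}.

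\begin{corollary}[Proved in Appendix~\ref{app:fixed}]\label{cor:fixed}
Let the outcomes be independent copies of a random set $Y$, and let the ordering be $(1+\kappa,\beta)$-good with $\kappa\le1\le\beta$. Let $\gamma,\eta\in(0,1)$, and let $K^*\ne\emptyset$ satisfy $\PP(Y\not\subseteq K^*)\le(1-\phi-\gamma)/(1+\kappa)$. If $m\ge C(\beta|K^*|+\ln(1/\eta))/\gamma^2$ for a large absolute constant $C$, then $|\hat K|\le\beta|K^*|$ with probability at least $1-\eta$.
\end{corollary}

The corresponding bound in~\cite[Theorem 3]{GKMV} has factor $1+1/\kappa+o(1)$ and asks for $\Omega(|V|/\gamma^2)$ samples.

\section{Conclusion}

The factor $1+1/\kappa$ can be beaten at every rank with nested sets. Under SSEH it is the limit of the best achievable factors as the rank grows. We have determined orders of magnitude only, and the leading constants in Theorems~\ref{thm:sdp} and~\ref{thm:split} remain open. Those in our proofs are far from practical, so peeling is the natural method to try on data. It would also be interesting to prove Theorem~\ref{thm:hard} without SSEH.

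\appendix

\section{Proof of Theorem~\ref{thm:peel}}\label{app:peel}

\subsection{The Critical Block}\label{app:critical}

Fix $O$ and put $\alpha=1+\kappa$. If $\ell(\emptyset)\le\alpha\ell(O)$, the empty prefix suffices. Otherwise let $i\ge1$ be the first index with $\ell(S_i)\le\alpha\ell(O)$. Write $S^-=S_{i-1}$, $S^+=S_i$, $B=S^+\setminus S^-$, $N=|B|$ and $\lambda=\lambda_i$. Normalize sizes and losses by
\[
a=\frac{|S^-|}{N},\qquad b=\frac{\lambda\ell(S^+)}{N},\qquad \hat r=\frac{|O|}{N},\qquad \hat q=\frac{\lambda\ell(O)}{N}.
\]
For $T\subseteq B$, the set $S^-\cup T$ has normalized size $a+\mu(T)$ and normalized loss $b+1-g(T)$. The choice of $i$ gives $b\le\alpha\hat q<b+1$.

\begin{lemma}\label{lem:block}
The set $A=O\cap B$ satisfies
\[
1-\hat q\le g(A)\le\mu(A)\le\hat r\qquad\text{and}\qquad \hat r+\hat q\ge a+b+1+\mu(A)-g(A).
\]
\end{lemma}

\begin{proof}
A hyperedge of the block that is not inside $A$ has a vertex outside $O$, so $\hat q\ge1-g(A)$. The rest of the first claim follows from~\eqref{eq:balanced} and $A\subseteq O$.

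The function $F(K)=|K|+\lambda\ell(K)$ is submodular. If $S$ minimizes it, then $F(K\cup S)\le F(K)+F(S)-F(K\cap S)\le F(K)$, and likewise $F(K\cap S)\le F(K)$. Hence $F(O)\ge F((O\cup S^-)\cap S^+)=F(S^-\cup A)$. Dividing by $N$ gives the second claim.
\end{proof}

\subsection{The Peeling Procedure}

Let $A_j$ consist of the first $j$ listed vertices of $B$. The weighted degrees inside $A_j$ sum to at most $d\,g(A_j)$, so $g(A_{j-1})\ge(1-d/j)g(A_j)$. Therefore, for $d\le j\le N$,
\[
g(A_j)\ge\binom jd\Big/\binom Nd\ge\Bigl(\frac{j-d+1}{N}\Bigr)^d .
\]
Define $p\in(0,1]$ by $p^d=b+1-\alpha\hat q$. Take $j=\min\{N,\lceil pN\rceil+d-1\}$ and $K=S^-\cup A_j$. Then $g(A_j)\ge p^d$, so $\ell(K)\le\alpha\ell(O)$. By Lemma~\ref{lem:block},
\[
\hat r\ge a+b+1-\hat q=a+\frac{\kappa(b+1)+p^d}{1+\kappa}\ge a+\frac{\kappa+p^d}{1+\kappa}.
\]
Since $\beta_d(\kappa)\ge1$, this gives $a+p\le\beta_d(\kappa)\hat r$. It also gives $a+1\le(1+1/\kappa)\hat r$. Finally $|K|\le\min\{(a+p)N+d,\ (a+1)N\}$. \qed

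\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}

We use the standard estimates $\tail(t)\le \mathrm e^{-t^2/2}$ and $\tail(t+h)\le \mathrm e^{-th}\tail(t)$ for $t,h\ge0$, the bound $\tail(t)\ge\varphi(t)/(2t)$ for $t\ge1$, and $\tail(t)=\mathrm e^{-(1+o(1))t^2/2}$ as $t\to\infty$.

We also need two properties of $\Psi_d$. As a function of $L\ge1$,
\[
\ln\Psi_d=(1-1/d)(L-1)+\min\{0,\ln D-\ln L\}
\]
is continuous and piecewise smooth, with derivative in $[1/2-2/L,\,1]$. Also $D\ge1$. Hence, with absolute constants,
\begin{equation}\label{eq:regular}
\Psi_d(z)=O(\Psi_d(\kappa))\quad(\kappa/8\le z\le1),\qquad \Psi_d(\kappa)\ge\kappa^{-1/2}/L=\Omega(\kappa^{-1/3}).
\end{equation}

\subsection{An Orthant Estimate}

\begin{lemma}\label{lem:orthant}
There is an absolute constant $C_0$ with the following property. Let $z\in(0,1]$, and let $(\xi_v)$ be at most $d$ jointly Gaussian standard normal variables. Suppose that numbers $\rho_v\in(0,1]$ and $t_v\in\mathbb R$ satisfy
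\[
\E\,\xi_u\xi_v\ge\sqrt{\rho_u\rho_v}\qquad\text{and}\qquad p_v:=\tail(t_v)\ge C_0\,z\,\Psi_d(z)/\rho_v .
\]
Then $P:=\PP(\xi_v\ge t_v\text{ for all }v)\ge z$.
\end{lemma}

\begin{proof}
Define $L$ and $D$ by~\eqref{eq:psi} with $z$ in place of $\kappa$, and let $q=z^{1/d}$. We may assume that the family is nonempty. The hypothesis reads
\begin{equation}\label{eq:hyp}
1>p_v\rho_v\ge C_0\,q\min\{1,D/L\}.
\end{equation}
Since $q\ge\sqrt z$, a large $C_0$ forces $L$ to exceed any desired absolute constant.

Slepian's inequality~\cite{Sle} says that lowering the correlations of standard normals can only lower an orthant probability. Let $a_v\in[0,1]$ satisfy $a_ua_v\le\sqrt{\rho_u\rho_v}$ for $u\ne v$. Compare $(\xi_v)$ with $(a_vZ+\sqrt{1-a_v^2}\,Z_v)$, where $Z$ and the $Z_v$ are independent standard normals. Restricting to $Z\ge s$ gives
\begin{equation}\label{eq:factor}
P\ge\tail(s)\prod_v Q_v,\qquad Q_v=\PP\Bigl(a_vs+\sqrt{1-a_v^2}\,Z_v\ge t_v\Bigr).
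\end{equation}
We choose $s$ and the $a_v$ in three ways. Fix an absolute constant $C_2\ge10$ such that, whenever $L/d>C_2$,
\begin{equation}\label{eq:t0}
\tail(t_0)\le \mathrm e^{-2L/(3d)}\quad\Longrightarrow\quad t_0\ge\sqrt{L/d}.
\end{equation}
We take $C_0\ge50\mathrm e^{C_2}$.

\paragraph{Case 1: $L\le C_2d$.} Here $q\ge \mathrm e^{-C_2}$, so~\eqref{eq:hyp} forces $D<L$ and $p_v\rho_v\ge50D/L$. Take $a_v=\sqrt{\rho_v}$ and $s=\sqrt{L/2}$. Since $t_v\le\sqrt{2\ln(1/p_v)}\le\sqrt{2/p_v}$, we have
\[
a_vs\ge5\sqrt{D/p_v}\ge t_v+3\sqrt D .
\]
Using $\mathrm e^{3D}\ge1+4d/L$, we get $Q_v\ge1-\mathrm e^{-3D}\ge(1+L/(4d))^{-1}\ge \mathrm e^{-L/(4d)}$. Thus
\[
P\ge\tail\bigl(\sqrt{L/2}\bigr)\,\mathrm e^{-L/4}=\mathrm e^{-L/2-o(L)}\ge z .
\]

\paragraph{Preparation for $L>C_2d$.} Write $p_v=7q\mathrm e^{-u_v}$, and let the index $1$ maximize $u_v$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:rho}
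\rho_v\ge16\,\mathrm e^{u_v}/L .
\end{equation}
Suppose that $s,t_0>0$ and $p_v=\tail(t_0)\mathrm e^{-y}$ with $y\le s^2/4$. We claim that
\begin{equation}\label{eq:boost}
a_v=\frac{2\max\{y,0\}}{s\,t_0}\le1\quad\Longrightarrow\quad Q_v\ge\tail(t_0).
\end{equation}
This is immediate for $y\le0$. For $y>0$ the tail estimates give $t_v\le t_0+y/t_0$. Moreover $a_vs=2y/t_0$ and $a_v^2t_0\le y/t_0$. So $Z_v\ge t_0$ implies $a_vs+\sqrt{1-a_v^2}\,Z_v\ge a_vs+(1-a_v^2)t_0\ge t_v$, which proves the claim.

\paragraph{Case 2: $L>C_2d$ and $u_1\le d/4$.} Take $s=\sqrt d$ and $\tail(t_0)=7q$. Since $7q\le \mathrm e^{-2L/(3d)}$, \eqref{eq:t0} applies. Use~\eqref{eq:boost} with $y=u_v$. For $u_v>0$ we have $a_v^2\le4u_v^2/L\le\rho_v$ by~\eqref{eq:rho}, so the $a_v$ are admissible. Writing $Z$ as a normalized sum of $d$ independent standard normals shows that $\tail(\sqrt d)\ge\tail(1)^d\ge7^{-d}$. Hence $P\ge7^{-d}(7q)^d=z$.

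\paragraph{Case 3: $L>C_2d$ and $u_1>d/4$.} By~\eqref{eq:rho}, $u_1\le\ln L$, so $d<4\ln L$. Take $a_1=1$ and $s=t_1$, so that $Q_1=1$. Define $t_0$ by
\[
\tail(t_0)=7q\,\mathrm e^{u_1/(d-1)}\le7qL\le \mathrm e^{-2L/(3d)},
\]
where the last step holds for large $L$. Then $s\ge t_0\ge\sqrt{L/d}$. For $v\ne1$ use~\eqref{eq:boost} with $y=u_v+u_1/(d-1)$. This is allowed because $y\le2\ln L\le L/(4d)\le s^2/4$ for large $L$. We have $u_1+u_v\ge y+(d-2)/4$, so for $y>0$,
\[
\sqrt{\rho_1\rho_v}\ge\frac{16}{L}\,\mathrm e^{y/2}\,\mathrm e^{(d-2)/8}\ge\frac{16}{L}\cdot y\cdot\frac d8\ge a_v .
\]
Thus $a_1a_v\le\sqrt{\rho_1\rho_v}$, and $a_ua_v\le\rho_1\sqrt{\rho_u\rho_v}$ for $u,v\ne1$. The choice is admissible, and $P\ge p_1\tail(t_0)^{d-1}=(7q)^d\ge z$.
\end{proof}

\subsection{The Rounding Procedure}

Fix $(r,\kappa)$. Put $\theta=\kappa/8$ and $\ell^*=\sum_ew_e(1-z_e)$, so that $\ell^*\le\ell(O)$ whenever $|O|=r$. Let $K$ be the output of a trial, and let $\xi_v=Y_v/\sqrt{x_v}$ for the vertices that reach Step 3. By~\eqref{eq:regular} we can choose $C_1$ so that $b\ge C_0\Psi_d(z)$ for all $z\in[\theta,1]$. In particular $b\ge1$.

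\paragraph{Loss.} If $z_e\ge\theta$, no vertex of $e$ is discarded in Step 2. Apply Lemma~\ref{lem:orthant} to its undecided vertices with $z=z_e$ and $\rho_v=z_e/x_v$. This gives $\PP(e\not\subseteq K)\le1-z_e$. If $z_e<\theta$, then $1\le(1-z_e)/(1-\theta)$. Hence $\E\,\ell(K)\le\ell^*/(1-\theta)$, and Markov's inequality gives
\[
\PP\bigl(\ell(K)>(1+\kappa)\ell^*\bigr)\le\frac1{(1-\theta)(1+\kappa)}\le1-\frac{3\kappa}7 .
\]

\paragraph{Size.} Step 2 keeps at most $10br$ vertices. In Step 3 we have $1\le t_v\le\sqrt{2\ln(1/\theta)}$. Let $\chi_v$ equal $0$ up to $t_v-1/t_v$, equal $1$ from $t_v$ on, and be linear in between. Put $F=(\sum_v\chi_v(\xi_v)^2)^{1/2}$. Step 3 keeps at most $F^2$ vertices. For $t\ge1$,
\[
\tail(t-1/t)\le\tail(t)+\mathrm e\,\varphi(t)/t\le7\,\tail(t),
\]
so $\E F\le\sqrt{7br}$.

The covariance matrix of $(\xi_v)$ is similar to the matrix $(X_{uv}/x_u)$. The latter is nonnegative with row sums at most $r$, so the covariance matrix has norm at most $r$. Therefore $F$ is a $\sqrt{2r\ln(1/\theta)}$-Lipschitz function of a standard Gaussian vector. A $\Lambda$-Lipschitz function of such a vector exceeds its mean by $h$ with probability at most $\mathrm e^{-h^2/(2\Lambda^2)}$~\cite{BLM}. So with probability at least $1-\theta$ we have $F\le\sqrt{7br}+2\sqrt r\ln(1/\theta)$. In that event~\eqref{eq:regular} gives
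\[
|K|\le24br+8r\ln^2(1/\theta)=O(\Psi_d(\kappa))\,r .
\]

\paragraph{Nesting.} A trial meets both bounds with probability at least $3\kappa/7-\kappa/8>\kappa/4$. With probability at least $1-2^{-n}$, the pool therefore contains a successful trial for every pair $(r,\kappa)$ that was tried. Assume this.

The empty prefix handles $O=\emptyset$, so take a nonempty $O$ and any $\kappa\le1$. If $\kappa\ge n^{-3}$, round $\kappa$ down to a power of two and take the successful trial with $r=|O|$. If $\kappa<n^{-3}$, take $V$. In both cases~\eqref{eq:regular} shows that we have a pooled set $K$ with $\ell(K)\le(1+\kappa)\ell(O)$ and $|K|=O(\Psi_d(\kappa))|O|$. If $K$ is empty, it is a prefix. Otherwise let $j=\lceil\log_2|K|\rceil$. The prefix $P_0\cup\dots\cup P_j$ has loss at most $\ell(K)$ and size below $2^{j+1}\le4|K|$. \qed

\section{Proof of Theorem~\ref{thm:split}}\label{app:split}

\subsection{Proof of Lemma~\ref{lem:split}}

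Set
\[
s=\sqrt{\zeta\ln\ln d/128},\qquad \sigma=s/\ln d,\qquad \Lambda=200/\zeta,
\]
so that $\sigma^2\ln d=\sigma s=\Lambda\delta$. Solve~\eqref{eq:sdp} on the block with $r=|A|$. Let $\PP_e$ and $\E_e$ refer to a hyperedge drawn according to its weight, and put $T_y=\{v:x_v>y\}$. By~\eqref{eq:balanced} and the constraints, $\mu(T_y)\ge g(T_y)\ge\PP_e(z_e>y)$ for all real $y$. Also
\begin{equation}\label{eq:levels}
\int_{\mathbb R}\bigl(\mu(T_y)-\PP_e(z_e>y)\bigr)\,dy=\mu(A)-\E_ez_e\le\delta .
\end{equation}
Let $t$ be least with $\mu(T_t)\le1-\omega$. If $g(T_t)\ge\omega$, return the split $T_t$. Otherwise sample $Y\sim N(0,X-xx^\top)$ and return
\[
T=\{v:\ x_v+\sigma Y_v\ge t+2\sigma s\}.
\]
We analyze the second case, in which $\PP_e(z_e>t)\le g(T_t)<\omega$.

\paragraph{Concentration near $t$.} Restricting the nonnegative integrand of~\eqref{eq:levels} to $(t-2\delta,t)$ and to $(t,t+\Lambda\delta)$ gives
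\begin{equation}\label{eq:near}
\PP_e(z_e>t-2\delta)\ge\tfrac12-\omega,\qquad \mu(T_{t+\sigma s})\le\omega+1/\Lambda .
\end{equation}
Further, $(1-\omega)t\le\mu(A)\le\E_ez_e+\delta\le t+\omega+\delta$, so $t=\mu(A)+o(1)$ as $d\to\infty$. Call $e$ \emph{tight} if $z_e>t-2\delta$ and $e\not\subseteq T_t$. Tight hyperedges have total weight at least $1/2-2\omega\ge1/4$.

\paragraph{Coverage.} Let $e$ be tight and let $h\in e$ minimize $x_h$, so that $t-2\delta<z_e\le x_h\le t$. For large $d$ we have $\operatorname{Var}Y_h=x_h(1-x_h)\ge\zeta/4$, and hence
\[
\PP(Y_h\ge4s)\ge\tail\bigl(8s/\sqrt\zeta\bigr)=(\ln d)^{-1/4-o(1)} .
\]
For $v\in e$ we have $\operatorname{Var}(Y_h-Y_v)\le x_h+x_v-2z_e\le x_v-x_h+4\delta$. By a union bound, except with probability $1/d$, every $v\in e$ satisfies
\[
\sigma(Y_h-Y_v)\le2\sigma\sqrt{(x_v-x_h+4\delta)\ln d}\le x_v-x_h+4\delta+\sigma s .
\]
If also $Y_h\ge4s$, then $x_v+\sigma Y_v\ge t-6\delta+3\sigma s\ge t+2\sigma s$, so $e\subseteq T$. It follows that $\E\,g(T)\ge3\omega$ for large $d$. Since $g\le1$, we get $\PP(g(T)\ge\omega)\ge2\omega$.

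\paragraph{Size.} The constraints give $\operatorname{Var}(\sum_vY_v)=r^2-r^2=0$, so $\sum_vY_v=0$ almost surely. Let $Q$ be the average of $Y_v^2$ over the block. Each $Y_v$ has variance at most $1/4$, so Jensen's inequality gives $\E\,\mathrm e^Q\le\sqrt2$. Thus $Q\le\ln\ln d$ except with probability $\sqrt2/\ln d\le\omega$.

When $Q\le\ln\ln d$, apply Cantelli's inequality to a uniformly random vertex. At least an $s^2/(Q+s^2)\ge\zeta/129$ fraction of the vertices have $Y_v<s$. Such a vertex can lie in $T$ only if it lies in $T_{t+\sigma s}$. By~\eqref{eq:near},
\[
1-\mu(T)\ge\zeta/129-\zeta/200-\omega\ge\omega
\]
for large $d$. Hence $T$ is a split with probability at least $2\omega-\omega$. \qed

\subsection{From Splits to the Ordering}

Let $\mu_0=\kappa/(1+\kappa)$, take $\delta$ from Lemma~\ref{lem:split}, and put $\beta=1/(\mu_0+\delta)$. Then $\beta\le1+1/\kappa-c_\kappa\ln\ln d/\ln d$ for a suitable $c_\kappa>0$. Implied constants below depend only on $\kappa$.

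Fix $O$ and use the notation of Appendix~\ref{app:critical}. If $|S^+|\le\beta|O|$, the prefix $S^+$ suffices. Otherwise
\[
\hat r<(a+1)(\mu_0+\delta)\qquad\text{and}\qquad \hat q<(b+1)(1-\mu_0).
\]
Adding these inequalities and using Lemma~\ref{lem:block} gives
\[
a(1-\mu_0-\delta)+b\mu_0+\bigl(\mu(A)-g(A)\bigr)<\delta .
\]
All three terms are nonnegative, so $a,b=O(\delta)$ and $g(A)\ge\mu(A)-\delta$. As $\hat r+\hat q\ge1$, we get $\hat r=\mu_0\pm O(\delta)$ and $\hat q=1-\mu_0\pm O(\delta)$. Lemma~\ref{lem:block} now gives $\mu(A)=\mu_0\pm O(\delta)$, which lies in $[\zeta,1-\zeta]$ for large $d$.

The block thus satisfies the hypothesis of Lemma~\ref{lem:split}. With probability at least $1-2^{-n}$, the algorithm finds a split in every such block, and this event does not depend on $O$. For the split $T$, the prefix $S^-\cup T$ has normalized size and loss both at most $1-\omega+O(\delta)$. On the other hand, $\beta\hat r$ and $\alpha\hat q$ are both at least $1-O(\delta)$. Since $\delta=o(\omega)$, this prefix meets both bounds for large $d$. \qed

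\section{Hardness of the Conformal Subgraph Problem}\label{app:hard}

Represent a regular weighted graph on a set $U$ by its symmetric stochastic matrix $G$. Measures $\mu$ and inner products on $U$ refer to the uniform distribution. We use SSEH in the following form, which~\cite{RST} derives from the original one (see also~\cite[Conjecture 8]{Man}). For every large $M$ there is $\delta\le1/M$ such that it is NP-hard to distinguish these two cases.
\begin{itemize}
\item YES: some $S$ with $\mu(S)=\delta$ has $\langle1_S,G1_S\rangle\ge(1-M^{-2})\delta$.
\item NO: every $S$ with $\delta/M\le\mu(S)\le M\delta$ has $\langle1_S,G1_S\rangle\le M^{-2}\mu(S)$.
\end{itemize}
The condition $\delta\le1/M$ costs nothing, since otherwise a random bisection shows that no large graph is a NO instance. We may assume that $\delta|U|$ is an integer. Enlarging small sets to measure $\delta$ shows that in the NO case
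\begin{equation}\label{eq:no}
\langle1_S,G1_S\rangle\le\delta/M\qquad\text{whenever }\mu(S)\le M\delta .
\end{equation}

Let $\Gamma_\rho(\nu)$ be the probability that $d$ jointly Gaussian standard normals with pairwise correlation $\rho$ are all at most $\Phi^{-1}(\nu)$.

\begin{lemma}[Gap]\label{lem:gap}
Assume SSEH and fix $d\ge2$ and $p,\rho,\eta\in(0,1)$. For hypergraphs of rank $d$ it is NP-hard to distinguish these two cases.
\begin{itemize}
\item Some $O$ has $|O|\le(p+\eta)n$ and $\ell(O)\le((1-p)^\rho+\eta)W$.
\item Every $K$ has $W-\ell(K)\le(\Gamma_\rho(|K|/n)+\eta)W$.
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:gap}}

\paragraph{Construction.} Let $R=\lfloor\delta^{-1}\ln\frac1{1-p}\rfloor$ and $J=\lfloor\rho R\rfloor$. Asymptotic notation refers to $M\to\infty$ with the other parameters fixed, and is uniform over graphs and sets. Instances with $|U|<R^3$ can be solved by brute force, so assume $|U|\ge R^3$.

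The vertices of $H$ are the $R$-element subsets of $U$. To draw a hyperedge, first choose a \emph{core} $A_1,\dots,A_J$ of independent uniform points of $U$. Then form $d$ tuples in $U^R$, independently given the core. Each tuple consists of one random $G$-neighbor of each core point, followed by $R-J$ fresh uniform points. If some tuple repeats a point, discard the draw. Otherwise the hyperedge consists of the $d$ tuples, regarded as sets.

The weight of a hyperedge is its probability. Each tuple is uniform on $U^R$, so $1\ge W\ge1-dR^2/|U|=1-o(1)$. For fixed $M$ the construction takes polynomial time.

\paragraph{Completeness.} Let $O$ consist of the subsets that meet $S$. Then $|O|/n=1-(1-\delta)^R+o(1)=p+o(1)$. The core misses $S$ with probability $(1-p)^\rho+o(1)$. If it meets $S$, its first point in $S$ is uniform on $S$, and all $d$ neighbors of that point lie in $S$ with probability at least $1-d/M^2$. So $\ell(O)\le(1-p)^\rho+o(1)$.

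\paragraph{A martingale.} Assume the NO case and fix $K$. Put $\eta_0=\eta/(4d)$. Let $f:U^R\to\{\eta_0,1-\eta_0\}$ take the larger value exactly on the orderings of members of $K$. This function is symmetric. Let $A_1,\dots,A_R$ be independent and uniform, and define
\[
m_i=\E\bigl[(G^{\otimes R}f)(A_1,\dots,A_R)\mid A_1,\dots,A_i\bigr]\in[\eta_0,1-\eta_0].
\]
Since $G$ preserves the uniform distribution, $m_J$ is the mean of $f$ on one tuple given the core. Hence
\begin{equation}\label{eq:moment}
W-\ell(K)\le\E\,m_J^d+d\eta_0,\qquad m_0\le|K|/n+\eta_0 .
\end{equation}

Fix $i<J$ and condition on $A_1,\dots,A_i$. Put $N=R-i\ge(1-\rho)R$. Applying $G$ in the first $i$ coordinates of $f$ and evaluating them at $A_1,\dots,A_i$ leaves a symmetric function $f':U^N\to[0,1]$ of mean $m_i$. Let $h:U\to[-1,1]$ be its conditional mean given one coordinate, minus $m_i$. By symmetry $h$ is the same for all $N$ coordinates, so Bessel's inequality gives $\E h^2\le1/N=O(\delta)$. The next increment is $m_{i+1}-m_i=\xi(A_{i+1})$, where $\xi=Gh$. Note that $\E\xi=0$ and $\E\xi^2\le1/N$.

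\paragraph{Third moment of an increment.} Let $\gamma=M^{-1/3}$, $P=\{|\xi|>\gamma\}$ and $Q=\{|h|>\gamma/2\}$. By Chebyshev's inequality $\mu(P\cup Q)=O(\delta M^{2/3})\le M\delta$. Everywhere $|\xi|\le\gamma/2+G1_Q$, so on $P$ we have $|\xi|\le2G1_Q$. Applying~\eqref{eq:no} to $P\cup Q$ gives
\begin{equation}\label{eq:third}
\E|\xi|^3\le\gamma\,\E\xi^2+2\langle1_P,G1_Q\rangle\le\gamma/N+2\delta/M=o(1/R).
\end{equation}

\paragraph{Variance of an increment.} Put $I=\varphi\circ\Phi^{-1}$ and $\sigma^2=N\,\E\xi^2$, and suppose $\sigma>0$. Let
\[
F=(G^{\otimes N}f')(A_{i+1},\dots,A_R),\qquad \Sigma=\sum_{j>i}\xi(A_j).
\]
Since $\E[F\mid A_j]=m_i+\xi(A_j)$, we have $\E F\Sigma=\sigma^2$. The mean central limit theorem~\cite{Gol} bounds the $L^1$ Wasserstein distance between $\Sigma/\sigma$ and a standard normal $Z$ by $O(N\,\E|\xi|^3/\sigma^3)$. By~\eqref{eq:third} there is a coupling with $\E|\Sigma-\sigma Z|\le o(1)/\sigma^2$.

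Among $[0,1]$-valued variables $F$ of mean $m_i$, the indicator of an upper tail of $Z$ maximizes $\E FZ$, with value $I(m_i)$. So $\sigma^2\le\sigma I(m_i)+o(1)/\sigma^2$. If $\sigma>I(m_i)$, this gives $(\sigma-I(m_i))^4\le\sigma^3(\sigma-I(m_i))=o(1)$. In all cases, therefore,
\begin{equation}\label{eq:second}
\E\xi^2\le\frac{I(m_i)^2+o(1)}{R-i}.
\end{equation}

\paragraph{A potential function.} For $0\le t\le\rho$ define $u(t,m)=\Gamma_{(\rho-t)/(1-t)}(m)$. Then $u(0,m)=\Gamma_\rho(m)$ and $u(\rho,m)=m^d$.

If standard normals $Z_1,\dots,Z_d$ have pairwise correlation $s\in[0,1)$, the variables $Z_j-sZ_1$ with $j\ge2$ are jointly independent of $Z_1$. Hence
\[
\Gamma_s'(m)=d\;\PP\bigl(Z_j-sZ_1\le(1-s)\Phi^{-1}(m)\text{ for all }j\ge2\bigr).
\]
This lies in $[0,d]$ and increases with $m$, so $u_{mm}\ge0$.

Next put $m(t,y)=\Phi(y/\sqrt{1-t})$, so that $m_y=I(m)/\sqrt{1-t}$. By the definition of $\Gamma$,
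\[
u(t,m(t,y))=\E\biggl[\Phi\Bigl(\frac{y+\sqrt{\rho-t}\,Z}{\sqrt{1-\rho}}\Bigr)^{d}\biggr].
\]
The right side is the heat extension of a function whose derivatives are all bounded. So $u$ is smooth on the compact set $[0,\rho]\times[\eta_0,1-\eta_0]$. Both the right side and $m(t,y)$ are annihilated by $\partial_t+\frac12\partial_y^2$, and the chain rule yields
\begin{equation}\label{eq:pde}
u_t+\frac{I(m)^2}{2(1-t)}\,u_{mm}=0 .
\end{equation}

\paragraph{Soundness.} Expand $u$ about $(i/R,m_i)$. The conditional mean of $u((i+1)/R,m_{i+1})-u(i/R,m_i)$ equals
\[
\frac{u_t}{R}+\frac{u_{mm}}2\,\E\xi^2+O\bigl(R^{-2}+R^{-1}\E|\xi|+\E|\xi|^3\bigr).
\]
This is at most $o(1/R)$, by \eqref{eq:third}, \eqref{eq:second}, \eqref{eq:pde}, $u_{mm}\ge0$ and $\E|\xi|\le N^{-1/2}$. Summing over $i<J$ and using $|\rho-J/R|\le1/R$ gives $\E\,m_J^d\le\Gamma_\rho(m_0)+o(1)$. By~\eqref{eq:moment} and $0\le\Gamma_\rho'\le d$,
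\[
W-\ell(K)\le\Gamma_\rho(|K|/n)+\eta/2+o(1).
\]
Since $W=1-o(1)$, a large $M$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose that $p,\rho,\nu\in(0,1)$ satisfy
\begin{equation}\label{eq:criterion}
\Gamma_\rho(\nu)<1-(1+\kappa)(1-p)^\rho .
\end{equation}
We claim that $(1+\kappa,\nu/p)$-approximation is then NP-hard. Take $\eta$ small, with $\epsilon=(1-p)^\rho+\eta$ rational. In the first case of Lemma~\ref{lem:gap}, an approximation has at most $\nu(1+\eta/p)n$ vertices and covers at least a $1-(1+\kappa)\epsilon$ fraction of the weight. By~\eqref{eq:criterion} and continuity, no such set exists in the second case.

To replace $\epsilon$ by a smaller constant $\epsilon'$, add a new vertex carrying a singleton hyperedge of weight $(\epsilon/\epsilon'-1)W$. The allowed loss is unchanged and the optimum grows by at most one, so the same argument applies. It remains to choose $p$, $\rho$ and $\nu$.

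\paragraph{Part (a).} Both choices below have $\rho\ge1/(4L)$, so $p=2\kappa/\rho$ is less than one when $\kappa_0$ is small. As $(1-p)^\rho\le1-2\kappa$, the right side of~\eqref{eq:criterion} exceeds $\kappa$. Thus $\Gamma_\rho(\nu)\le\kappa$ implies hardness for the factor $\nu\rho/(2\kappa)$. Let $D_0$ be a large absolute constant.

If $D\le D_0$, take $\rho=1/L$ and $\nu=\kappa^{1/d}/\mathrm e\le\kappa^{1/d+\rho}$. Gaussian hypercontractivity~\cite{Nel} says that the noise operator with correlation $\sqrt\rho$ is a contraction from $L^{1+(d-1)\rho}$ to $L^d$. Applied to the indicator of a half-line, it gives
\[
\Gamma_\rho(\nu)\le\nu^{d/(1+(d-1)\rho)}\le\kappa .
\]
The resulting factor is $\kappa^{-1+1/d}/(2\mathrm eL)\ge\Psi_d(\kappa)/(2\mathrm eD_0)$.

If $D>D_0$, take $\rho=\frac14\min\{1,D/L\}$ and $\nu=1/2$. Then $2L\rho/(1-\rho)\le D$. For large $D_0$ we also have $\tail(\sqrt D)\ge2\mathrm e^{-D}\ge L/d$. Hence
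\[
\Gamma_\rho(\tfrac12)=\E\Bigl[\Phi\bigl(Z\sqrt{\rho/(1-\rho)}\bigr)^d\Bigr]\le\tail(\sqrt{2L})+\Phi(\sqrt D)^d\le2\mathrm e^{-L}\le\kappa .
\]
The resulting factor is $\min\{1,D/L\}/(16\kappa)\ge\Psi_d(\kappa)/16$.

\paragraph{Part (b).} Let $\vartheta=8\ln\ln d/\ln d$, $\rho=1-\vartheta$, $\nu=1-1/\ln d$ and $y=\sqrt{2\ln\ln d}$. Then $\tail(y)\le1/\ln d$, so $\Phi^{-1}(\nu)\le y$. Write the correlated normals as $\sqrt\rho\,Z+\sqrt\vartheta\,Z_j$, with $Z$ and the $Z_j$ independent. If all of them are at most $y$, then either $Z<-y$, or every $Z_j$ is at most $2y/\sqrt\vartheta=\sqrt{\ln d}$. So for large $d$,
\[
\Gamma_\rho(\nu)\le\frac1{\ln d}+\exp\bigl(-d^{1/2-o(1)}\bigr)\le\frac2{\ln d}.
\]
Define $p$ by $(1+\kappa)(1-p)^\rho=1-3/\ln d$. Then~\eqref{eq:criterion} holds and $p=\kappa/(1+\kappa)+O_\kappa(\vartheta)$. Therefore $\nu/p\ge1+1/\kappa-O_\kappa(\vartheta)$. \qed

\section{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

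Let $k=\lfloor\beta|K^*|\rfloor$. The events $\{Y\subseteq K\}$ with $|K|\le k$ form a class of VC dimension at most $k$. Indeed, the members of a shattered family all lie in one set of size at most $k$, and each has a vertex belonging to no other member.

For a class of VC dimension at most $k$, a sample of size $O((k+\ln(1/\eta))/\gamma^2)$ estimates all probabilities within $\gamma/8$, except with probability $\eta/2$~\cite{DL}. Assume that this holds for both halves of the data. Goodness, applied to $O=K^*$, gives a prefix $K$ with $|K|\le k$ that misses at most a $1-\phi-3\gamma/4$ fraction of the first half. It then misses at most a $1-\phi-\gamma/2$ fraction of the second half. So it contains at least $(\phi+\gamma/2)m\ge\phi(m+1)$ calibration outcomes, and $\hat K\subseteq K$. \qed

\end{document}
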